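# Lower Bounds for Byzantine-Robust Federated Learning with Fewer Machines than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two lower bounds that separate federated learning from robust mean estimation. Both hold for every gradient protocol with polynomially many rounds. First, under a bound on the trace of the gradient covariance, the error can be forced to grow like $\sqrt d$ even when all machines are honest. Dimension-free learning at condition number $\kappa$ needs $\Omega(\sqrt\kappa)$ samples despite data reuse, which is tight up to a logarithm. Second, under the spectral assumption of Zhu et al. (2023), Byzantine machines force an error of order $\sqrt{\epsilon/n}\,\min\{d/m,\sqrt d\}$, up to logarithms. This rules out their rate when $d\gg m/\epsilon$ and $\epsilon m\gg1$. We give protocols that match the second bound in a wide range of parameters.

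## 1 Introduction

In federated learning (FL), a server fits a $d$-dimensional model using gradients from $m$ machines with $n$ samples each. An $\epsilon$ fraction of the machines may be Byzantine. The usual defense applies a robust mean estimator in each round. Let $\sigma^2$ bound the spectral norm of the gradient covariance and $\tilde\sigma^2$ its trace. At one fixed parameter, the gradient can be estimated with error

$$O\big(\sigma\sqrt{\epsilon/n}+\tilde\sigma/\sqrt{mn}\big)\tag{1}$$

in every dimension (Diakonikolas et al., 2020; Lugosi and Mendelson, 2021).

Training reuses the same samples at many parameters, which existing analyses handle by a union bound over a net. Under a trace bound and a skewness condition, Yin et al. (2018) obtain the sampling error $\widetilde O(\tilde\sigma\sqrt{d/(mn)})$, losing $\sqrt d$ against (1). Under a spectral bound, Zhu et al. (2023) state the rate $\widetilde O(\sigma\sqrt{\epsilon/n}+\sigma\sqrt{d/(mn)})$, which is (1) with $\tilde\sigma$ replaced by its largest possible value.

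With only second moments, such union bounds need $m\gtrsim d$. Modern models have far more parameters than there are machines. This leads to the question:

> *When $d$ exceeds $m$, is learning as easy as estimating one gradient? Can $\sigma\sqrt d$ be improved to $\tilde\sigma$, and is $\sigma\sqrt d$ itself attainable?*

**Our Contribution.** The answers are negative.

- Theorem 3.1 rules out the trace rate **with no adversary**. With $N=mn$ samples and condition number $O(N^2)$, every protocol errs by a constant fraction of the diameter, although the variance tends to zero with $d$. The proof uses a fingerprinting scheme that remains secure when the protocol backtracks and averages.
- Theorem 3.2 shows that Byzantine machines rule out the spectral rate as well. It holds at condition number $3$ and for arbitrarily large $n$.
- Theorem 3.3 gives upper bounds, using noise added by the server and a stable aggregation rule.

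| Setting | Earlier lower bound | This paper |
|---|---|---|
| Trace, $\epsilon=0$, $\kappa\asymp N^2$, $d\gg N^{12}$ | $\tilde\sigma/\sqrt N$ | between $\tilde\sigma\sqrt d/N^8$ and $\tilde\sigma\sqrt{d/N}$ |
| Spectral, $\kappa=O(1)$, $m\le d\le m^2$ | $\sigma\sqrt{d/N}$ | $\Theta\big(\sigma\sqrt{d/N}+\sigma\sqrt\epsilon\, d/(m\sqrt n)\big)$ |
| Spectral, $\kappa=O(1)$, $d\ge m^2$, $\epsilon\le1/\mathrm{polylog}$ | $\sigma\sqrt{d/N}$ | $\Theta\big(\sigma\sqrt{d/N}+\sigma\sqrt{\epsilon d/n}\big)$ |
| Spectral, any $\kappa\ge3$, small constant $\epsilon$, $m\le d\le m^2$ | $\sigma\sqrt{d/N}$ | $\Theta\big(\sigma d/(m\sqrt n)\big)$ |

*Table 1. Parameter error for $1$-strongly convex risks with polynomially many rounds of full local gradients. Logarithms are omitted, and $m$ is at least polylogarithmic.*

Appendix A discusses earlier work and the sources of our techniques.

## 2 Preliminaries

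**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive universal constants. Symbols introduced in an appendix are local to it. Fix a nonincreasing $C^\infty$ function $\psi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

We use two Gaussian facts. First, $\Pr(\mathcal N(0,1)>t)\le e^{-t^2/2}$. Second, with probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $p\times p'$ matrix with $p\le p'$ are within $\sqrt p+t$ of $\sqrt{p'}$ (Vershynin, 2010, Corollary 5.35).

**FL Pipeline.** All $N=mn$ samples are i.i.d., and $F(w)=\mathbb E f(w;z)$. Both the loss and the distribution belong to the unknown instance.

In a *$(k,T)$-protocol*, each machine splits its data into $k$ fixed batches of size $n/k$. In each of $T$ rounds, the server sends each machine a point of $\mathcal W$ and receives its $k$ batch gradients there. It then outputs $\hat w\in\mathcal W$. The server may be randomized and computationally unbounded. Local steps count as rounds.

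The case $k=1$ contains the protocol class in the lower bound of Zhu et al. The case $k=n$ gives access to every sample's gradient.

**Threat Model.** In each round at most $\epsilon m$ machines send arbitrary messages, where $\epsilon\le1/2$. They know the instance, all samples and the past transcript, but not the server's future coins.

**Defense objective.** The goal is to make $\|\hat w-w^*\|$ small, where $w^*$ minimizes $F$.

## 3 Statistical Rates with Few Machines

**Assumption 1.** $\mathcal W\subset\mathbb R^d$ is convex and compact with diameter $D$. Each $f(\cdot;z)$ is $L$-smooth. The risk $F$ is $\lambda$-strongly convex and $\beta$-smooth, and $\nabla F(w^*)=0$ for some $w^*\in\mathcal W$. We write $\kappa=\beta/\lambda$.

**Assumption 2 (Spectral bound).** $\|\mathrm{Cov}(\nabla f(w;z))\|\le\sigma^2$ on $\mathcal W$.

**Assumption 3 (Trace bound).** $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\tilde\sigma^2$ on $\mathcal W$.

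Assumptions 1 and 2 are those of Zhu et al. As in their work and that of Yin et al., the individual losses need not be convex. Put $\ell=\lceil\log(C_0Tmnd)\rceil$ for a large universal constant $C_0$.

### 3.1 Lower Bound without Byzantine Machines

**Theorem 3.1.** *Let $\epsilon=0$, $\lambda,D>0$ and $d\ge CN^{12}\ell$. For every $(k,T)$-protocol there is an instance satisfying Assumptions 1 and 3 with*
$$\kappa\le CN^2,\qquad L\le\lambda d^C,\qquad \tilde\sigma=C\lambda D\,\frac{N^8\ell}{\sqrt d},$$
*on which, with probability at least $0.9$,*
$$\|\hat w-w^*\|\ \ge\ \frac D{50}\ =\ \Omega\left(\frac{\tilde\sigma}{\lambda}\cdot\frac{\sqrt d}{N^8\ell}\right).$$

We prove this in Appendix C. For fixed $N$, the variance tends to zero even if $T=\exp(d^{1/4})$. The exponent $8$ is not optimized, but the theorem is sharp in two other respects.

- **The threshold $N\asymp\sqrt\kappa$.** Given $V\ge F(w_0)-F(w^*)$, the method of Ghadimi and Lan (2013) reaches expected excess risk $\varepsilon$ with $O(\sqrt\kappa\log(2+V/\varepsilon)+\tilde\sigma^2/(\lambda\varepsilon))$ samples, each used once. So with $k=n$ the error $O(\tilde\sigma/(\lambda\sqrt N))$ is attainable once $N$ exceeds $\sqrt\kappa$ by a logarithm. The term $\sqrt\kappa$, usually read as an optimization cost, is therefore a cost in samples.
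- **The factor $\sqrt d$.** Theorem 3.3(a) gives $O(\tilde\sigma\sqrt{d/N}/\lambda)$.

If every loss were $\lambda$-strongly convex, the empirical minimizer would have error at most $\|\frac1N\sum_i\nabla f(w^*;z_i)\|/\lambda$. That is the trace rate, for every $\kappa$ and $d$. Convexity of the risk alone is thus much weaker.

The hard risk is a chain of hidden directions. Each noisy copy of the $j$-th direction is marked with the identities of $j$ samples. A point that makes progress in that direction can be traced to $j$ samples, and only the other samples reveal the next direction there. After $N$ directions, no sample is left.

### 3.2 Lower Bound with Byzantine Machines

Let $\Delta=\sigma\sqrt{d/(mn)}$. For $d\ge m$, the rate of Zhu et al. is $\widetilde O(\Delta/\lambda)$.

**Theorem 3.2.** *Let $\lambda,\sigma>0$ and suppose that*
$$Q:=\epsilon\min\Big\{\frac d{mk\ell^2},\ \frac m\ell\Big\}\ge10^5 .$$
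*For every $(k,T)$-protocol there is an instance satisfying Assumptions 1 and 2, with $\kappa\le3$, $L\le C\lambda nd\ell$ and $D\le C\sqrt Q\,\Delta/\lambda$, and an attack by a fixed set of machines, such that with probability at least $0.4$,*
$$\|\hat w-w^*\|\ge c\sqrt Q\,\Delta/\lambda .$$

The proof is in Appendix D. Each honest sample has random triggers that never appear in its messages. The Byzantine machines hide these triggers in noise that has exactly the honest distribution. Every point near the optimum that the server can find then sets them off.

For example, take $k=1$, constant $\epsilon,\sigma,\lambda$, and $d=m^2$. Theorem 3.2 of Zhu et al. would give error $\widetilde O(\sqrt{m/n})$ after polynomially many rounds, whereas every such protocol has error $\widetilde\Omega(m/\sqrt n)$. Their theorem therefore needs a hypothesis relating $m$ and $d$. Its union bound requires about $d\log(1+nmDL)$ buckets, and hence that many machines. Our results do not affect that regime.

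### 3.3 Protocols Matching the Lower Bound

Let $\mathsf A$ be the aggregation rule of Appendix B. Appendix E specifies the groups $G_t$ and the noise level $\nu$.

> **Algorithm 1 (Perturbed robust gradient descent).** For $t=0,\dots,T-1$:
> 1. Broadcast $w_t$ and collect the reported gradients $X'_t$ of the batches in $G_t$.
> 2. Draw $\xi_t\sim\mathcal N(0,\nu^2I)$.
> 3. Set $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\mathsf A(X'_t)/\beta+\xi_t\big)$.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold with known parameters. Let $0<\epsilon\le10^{-3}$, $M=mk\le d$ and $T=\lceil\kappa\log(2+\lambda D/\Delta)\rceil$. In each case below, some $(k,T)$-protocol has the stated error with probability at least $0.9$.*

*(a) If $M\ge C\log(2T)$, the error is $O(\sqrt{d/M}\,\Delta/\lambda)$. If Assumption 3 also holds with $\tilde\sigma=\sigma$, it is $O(\Delta/\lambda)$.*

*(b) If $M\ge CT\log(2T)$, the error is $O\big(T^2(1+\sqrt{\epsilon d/M})\,\Delta/\lambda\big)$.*

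*(c) If $m\ge2T$ and $\epsilon\le1/(8T^2)$, the error is $O\big(T(1+\sqrt{\epsilon m})\,\Delta/\lambda\big)$.*

Combine these bounds with Theorem 3.2 and the lower bound $\Omega(\Delta/\lambda)$ from Gaussian mean estimation. Let $\kappa\ge3$ be constant and $m$ at least polylogarithmic. Let $D$ and $L$ be polynomially bounded and large enough to admit the hard instances. Whenever $d\le m^2k$ or $\epsilon\le1/(8T^2)$, the minimax error with polynomially many rounds is

$$\widetilde\Theta\left(\frac\sigma\lambda\sqrt{\frac d{mn}}\left(1+\sqrt{\epsilon\min\Big\{\frac d{mk},\,m\Big\}}\right)\right).\tag{2}$$

For constant $\epsilon$ and $d\le m^2k$, part (a) extends (2) to every polynomially bounded $\kappa\ge3$.

Formula (2) also identifies a remedy. When $\epsilon m$ is polynomially large, recovering the rate of Zhu et al. takes $\widetilde\Theta(1+\epsilon d/m)$ separately reported batches per machine. Enlarging the batches does not suffice.

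## 4 Conclusion

With fewer machines than dimensions, FL is polynomially harder than robust mean estimation. Under a trace bound, data reuse alone causes the gap. Under a spectral bound, Byzantine machines cause one of the size given in (2).

Three questions remain. What is the optimal power of $N$ in Theorem 3.1? Does (2) hold for all $\kappa$, $\epsilon$ and $d$? Can the aggregation rule, whose running time we do not analyze, be made nearly linear time?

# Supplementary Material

## A Related Work

**Comparison with Yin et al. (2018) and Zhu et al. (2023).** Their lower bounds reduce to mean estimation, so they cannot exceed (1). Both of ours exceed it by a power of $d$.

**Comparison with Su and Xu (2019) and Gao et al. (2025).** Su and Xu obtain $O(\sqrt{\epsilon/n}+\sqrt{d/N})$ without requiring $m\ge d$, but they assume sub-exponential gradients and gradient differences. Theorem 3.2 shows that bounded covariance cannot replace these conditions. Gao et al. apply a net argument to individual samples, which addresses the regime $N\gtrsim d$. Their lower bound has the order of (1) with $\tilde\sigma=\sigma\sqrt d$.

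**Comparison with oracle lower bounds.** The chain in Appendix C is a one-sided variant of the flattened Nesterov chain of Woodworth and Srebro (2016). Their bounds, and those of Amir et al. (2021), count gradient evaluations. Ours concern samples and persist when evaluations are abundant. Livni (2022) bounds the samples needed to supply accurate gradients, a task that optimization does not require.

**Comparison with adaptive data analysis.** Identifying samples one at a time and withholding information from them is the strategy of Hardt and Ullman (2014) and Steinke and Ullman (2015). Their analyst is interactive and cannot be rewound. A loss function is fixed, so a protocol can revisit a stage along many routes and combine the answers. The kernel (5) and Lemma C.2 handle this difficulty.

**Adaptive adversaries.** Canonne et al. (2023) show that correlating corruptions with the clean data makes Gaussian mean testing harder. Blanc and Valiant (2024) show that such adaptivity costs at most a polynomial factor in samples. The attack in Appendix D also correlates its corruptions with the clean data, here in order to control where gradients are evaluated.

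**Tools for the upper bounds.** Adding noise to permit data reuse goes back to Dwork et al. (2015). The shift argument in Appendix E adapts privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022). Lemma B.1 is essentially due to Charikar et al. (2017), using the barrier method of Batson et al. (2012). We include its proof for our parameter range.

## B Robust Estimation Subroutine

### B.1 Algorithm Description

Let $\alpha=10^{-3}$ and $\Lambda>0$. For vectors $X=(X_1,\dots,X_N)$ and weights $q\in[0,1]^N$, put $|q|=\sum_iq_i$. Let $\mu_q$ be the weighted mean, with $\mu_0=0$, and define

$$S(q)=\sum_iq_i(X_i-\mu_q)(X_i-\mu_q)^\top,\qquad J_X(q)=\frac1N\sum_i(q_i\log q_i-q_i+1)+\frac{\|S(q)\|}\Lambda .$$

Set $\mathsf A(X)=\mu_q$ for the lexicographically first minimizer $q$ of $J_X$, and write $\rho=\sqrt{\Lambda/N}$.

Call $X$ *good for $\mu$* if some index set $I$ with $|I|\ge(1-\alpha)N$ satisfies $\|\sum_{i\in I}(X_i-\mu)(X_i-\mu)^\top\|\le\alpha\Lambda$.

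### B.2 Guarantees

**Lemma B.1.** *Let the $X_i$ be i.i.d. with mean $\mu$ and covariance $\Sigma$. Then $X$ is good for $\mu$ with probability at least $1-e^{-\alpha^2N/2}$ in either of these cases:*

1. $\|\Sigma\|\le s^2$, $N\le d$ and $\Lambda=8s^2d/\alpha^2$;
2. $\operatorname{tr}\Sigma\le s^2$ and $\Lambda=2s^2N/\alpha^2$.

*Proof.* Take $\mu=0$ and $s=1$. We accept vectors one at a time, rejecting each with conditional probability at most $\alpha/2$. The Azuma–Hoeffding inequality then bounds the chance of more than $\alpha N$ rejections. In case 2, accept $X_i$ if $\|X_i\|^2\le2/\alpha$.

In case 1, let $u_i=4(d+i)/\alpha$, and let $A_i$ be the sum of $X_jX_j^\top$ over accepted $j\le i$. We maintain $A_i\prec u_iI$ and $\operatorname{tr}(u_iI-A_i)^{-1}\le\alpha/4$, which hold at $i=0$. Put $G=(u_iI-A_{i-1})^{-1}$ and
$$\omega=\operatorname{tr}(u_{i-1}I-A_{i-1})^{-1}-\operatorname{tr}G\ \ge\ (4/\alpha)\operatorname{tr}G^2 .$$
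Accept $X_i$ if $X_i^\top(G^2/\omega+G)X_i\le1$. This form has conditional mean at most $\alpha/2$, so Markov's inequality bounds the rejection probability.

On acceptance $X_i^\top GX_i<1$, so $A_i\prec u_iI$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}G+\frac{X_i^\top G^2X_i}{1-X_i^\top GX_i}\le\operatorname{tr}G+\omega\le\frac\alpha4 .$$
Finally, $u_N\le8d/\alpha$. ∎

**Lemma B.2.** *If $X$ is good for $\mu$ and $X'$ differs from $X$ in at most $\epsilon'N\le\alpha N$ entries, then*
$$\|\mathsf A(X)-\mu\|\le\rho,\qquad\|\mathsf A(X')-\mathsf A(X)\|\le\sqrt{\epsilon'}\rho .$$

*Proof.* If $0\ne p\le q$ entrywise, then $S(p)\preceq S(q)$, and Cauchy–Schwarz gives
$$\|\mu_p-\mu_q\|\le\sqrt{(|q|-|p|)\,\|S(q)\|}\,\big/\,|p| .\tag{3}$$
Since $t\log t-t+1\ge(1-t)^2/2$ on $[0,1]$, weights with $J_X\le4\alpha$ have mass at least $0.9N$. They also have $\|S\|\le4\alpha\Lambda$. Comparing two such weight vectors with their entrywise minimum through (3) shows that their means are within $2\sqrt\alpha\rho$.

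Let $q$ and $q'$ be the minimizers for $X$ and $X'$. We have $J_X(q)\le J_X(1_I)\le2\alpha$ and $\|\mu_{1_I}-\mu\|\le2\sqrt\alpha\rho$. This proves the first claim.

Zeroing the weights of the changed entries raises either objective by at most $\epsilon'$ and makes the two objectives agree. Let $p$ be obtained from $q'$ in this way. Then $J_{X'}(q')\le J_X(q)+\epsilon'\le3\alpha$ and $J_X(p)\le J_X(q)+2\epsilon'\le4\alpha$.

Put $r=(p+q)/2$, $\delta=\mu_p-\mu_q$ and $\chi=\frac1N\sum_{r_i>0}(p_i-q_i)^2/r_i$. Then
$$S(r)\preceq\tfrac12S(p)+\tfrac12S(q)+\tfrac N4\delta\delta^\top,$$
so $\|S(r)\|\le5\alpha\Lambda$. Also $|p|(\mu_p-\mu_r)=\frac12\sum_i(p_i-q_i)(X_i-\mu_r)$, and symmetrically for $q$. Cauchy–Schwarz gives $\|\delta\|^2\le7\alpha\chi\rho^2$.

The inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ shows that the entropy term at $r$ is at least $\chi/8$ below its average at $p$ and $q$. Hence
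$$J_X(q)\le J_X(r)\le J_X(q)+\epsilon'-\chi/8+2\alpha\chi .$$
Thus $\chi\le9\epsilon'$ and $\|\delta\|\le0.3\sqrt{\epsilon'}\rho$. Applying (3) to $X'$ gives $\|\mathsf A(X')-\mu_p\|\le0.1\sqrt{\epsilon'}\rho$. ∎

## C Proof of Theorem 3.1

By rescaling $f$ and $w$, it suffices to treat one pair $(\lambda,D)$. Let $\mathcal W$ be the unit ball, and set

$$K=2N,\quad U=d^2,\quad q=3K\ell,\quad b=\Big(\sum_{i=1}^K\frac1i\Big)^{-1},\quad t_0=\frac1{2\sqrt K},$$
$$\lambda=\frac{t_0}2,\qquad\gamma=\frac{t_0}{16K},\qquad\eta=4\sqrt{\frac qd},\qquad s=\frac{200N^2\eta}{b\gamma}.$$

Then $s=O(N^4\log(2N)\sqrt{\ell/d})$, and the hypothesis on $d$ gives $\eta\le s\le\gamma/24$.

### C.1 Marked Copies of the Hidden Directions

Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,I/d)$, and write $t_j=\langle w,v_j\rangle$ for $j\ge1$.

A *label* of stage $j$ is a pair $\tau=(A,z)$ with $z\in[U]$, $A\subset[U]\setminus\{z\}$ and $|A|\le j-1$. It is *full* if $|A|=j-1$. Write $\bar\tau=A\cup\{z\}$. Each stage has at most $(U+1)^K\le e^q$ labels.

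Draw an independent $\zeta^j_\tau\sim\mathcal N(0,I/d)$ for every label, and define

$$\xi^j_{A,z}=\sum_{I\subset A}\omega_{j,|I|}\,\zeta^j_{I,z},\qquad\omega_{j,i}^2=b\int_0^1x^{i+b-1}(1-x)^{j-1-i}\,dx .$$

For full labels put $y^j_\tau=v_j+s\xi^j_\tau$. The vectors $\xi^j_{A,z}$ with different $(j,z)$ are independent. By the binomial theorem,

$$\mathrm{Cov}(\xi^j_{A,z},\xi^j_{B,z})=\Gamma(j-1-|A\cap B|)\,I/d,\tag{4}$$
$$\Gamma(r)=b\int_0^1x^{b-1}(1-x)^r\,dx=\prod_{i=1}^r\frac i{i+b}.\tag{5}$$

In particular $\Gamma(0)=1$, $\Gamma(r)\ge1/e$ for $r\le K$, and

$$r\,\big(\Gamma(r-1)-\Gamma(r)\big)=b\,\Gamma(r)\qquad(r\ge1).\tag{6}$$

Let $\mathcal E$ be the event that:

- the matrix with rows $v_j$ has all singular values in $[1/2,2]$;
- $\|\xi^j_\tau\|\le2$ for all full labels;
- $\frac1U\sum_{z\notin B}\langle w,\xi^j_{B,z}\rangle^2\le9\|w\|^2/d$ for all $w$, $j$ and $|B|=j-1$.

The singular value bound and a union bound give $\Pr(\mathcal E^c)\le CKe^{q-cd}\le0.01$. The next two subsections assume $\mathcal E$.

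### C.2 The Population Risk

Let $\varphi(t)=\int_{-\infty}^t(1-\psi(x/(2\gamma)))\,dx$. This function is convex and vanishes for $t\le\gamma$. It satisfies $t-2\gamma\le\varphi(t)\le\max(t,0)$, $0\le\varphi'\le1$ and $\varphi''\le C/\gamma$. Define

$$F(w)=\frac\lambda2\|w\|^2+\sum_{j=1}^K\varphi\big(\varphi(t_{j-1})-t_j\big).$$

The sum is convex. Its Hessian in $(t_1,\dots,t_K)$ is tridiagonal with entries $O(1/\gamma)$, so $\kappa=O(1/(\lambda\gamma))=O(N^2)$.

Some point of norm at most $2t_0\sqrt K=1$ has $t_j=t_0$ for all $j$. Therefore $F(w^*)\le\lambda/2$ and $\|w^*\|\le1$. The $j$-th summand is nonnegative and at least $t_{j-1}-t_j-4\gamma$. Summing gives

$$\langle w^*,v_j\rangle\ge t_0-4K\gamma-\lambda/2=t_0/2\qquad\text{for all }j.\tag{7}$$

### C.3 The Losses

We need a smooth maximum that ignores low entries exactly. For at most $e^q$ numbers $a_\tau$, let $\mathsf M(a)$ be the unique solution of

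$$\sum_\tau x_\tau^q=1,\qquad x_\tau=\Big(1+\frac{a_\tau-\mathsf M}{s\eta}\Big)_+,$$

and call $\pi_\tau=x_\tau^q$ the weights. Then $\max a\le\mathsf M\le\max a+s\eta$. Entries below $\max a-s\eta$ have weight zero, and deleting them changes nothing. Both $\mathsf M$ and $\pi$ are $C^2$ by the implicit function theorem.

With $\tau$ ranging over the full labels of stage $j$, let

$$P_j=\mathsf M\big((\langle w,y^j_\tau\rangle)_\tau\big),\qquad Q_j=\mathsf M\big((-\langle w,y^j_\tau\rangle)_\tau\big),$$

and let $\pi^j_\tau$ be the weights of $P_j$. Stage $0$ has $P_0=t_0$ and a single label, with $\bar\tau=\emptyset$ and weight $1$.

Implicit differentiation shows that $\nabla P_j$ is a convex combination of the $y^j_\tau$, and that $\nabla\pi^j_\tau=qx_\tau^{q-1}(y^j_\tau-\nabla P_j)/(s\eta)$. Hölder's inequality gives $1\le\sum x_\tau^{q-1}\le e$ and $\sum x_\tau^{q-2}\le e^2$. So for $\|w\|\le1.1$,

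$$|P_j-t_j|,\ |Q_j+t_j|,\ \|\nabla P_j-v_j\|,\ \|\nabla Q_j+v_j\|\le3s,\qquad\sum_\tau\|\nabla\pi^j_\tau\|\le\frac{4eq}\eta.\tag{8}$$

A second differentiation bounds $\|\nabla^2P_j\|$, $\|\nabla^2Q_j\|$ and $\sum_\tau\|\nabla^2\pi^j_\tau\|$ by $O(q^2/\eta^2)$. The derivative bounds hold for all $w$.

For $z\in[U]$ define

$$H_{j,z}=\sum_{\tau:\,z\notin\bar\tau}\pi^{j-1}_\tau\,\langle w,y^j_{\bar\tau,z}\rangle,\qquad\chi_j=\psi(2Q_j/\gamma),\qquad h_{j,z}=\chi_jH_{j,z}-(1-\chi_j)Q_j,$$

$$f_z(w)=\frac\lambda2\|w\|^2+\sum_{j=1}^K\varphi\big(\varphi(P_{j-1})-h_{j,z}\big).$$

To make these functions globally smooth, replace $f_z$ by $F+\psi(\|w\|^2/4)(f_z-F)$. This changes nothing for $\|w\|\le1.1$.

Let $p=1/(100N)$. A sample equals $0$ with probability $p$ and is otherwise uniform on $[U]$. The loss of sample $0$ is
$$f_0=F+\frac{1-p}p\Big(F-\frac1U\sum_{z=1}^Uf_z\Big).$$
The expected loss is then exactly $F$. The derivative bounds above give $L\le\lambda d^C$.

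**Lemma C.1.** *Assumption 3 holds with $\tilde\sigma=O(\lambda N^8\ell/\sqrt d)$.*

*Proof.* Fix $\|w\|\le1$, and let $\|\cdot\|_*$ denote the root mean square over uniform $z\in[U]$. We have
$$H_{j,z}-t_j=\sum_\tau\pi^{j-1}_\tau\langle w,e_{\tau,z}\rangle,$$
where $e_{\tau,z}=s\xi^j_{\bar\tau,z}$ for $z\notin\bar\tau$ and $e_{\tau,z}=-v_j$ otherwise. Since $K/U\le s^2/d$, the event $\mathcal E$ gives $\|e_{\tau,z}\|_*=O(s)$ and $\|\langle w,e_{\tau,z}\rangle\|_*=O(s/\sqrt d)$ for every $\tau$. By Minkowski's inequality and (8),
$$\|H_{j,z}-t_j\|_*=O(s),\qquad\|\nabla H_{j,z}-v_j\|_*=O\Big(s+\frac{qs}{\eta\sqrt d}\Big)=O(s\sqrt q).$$

Let $g=\varphi(t_{j-1})-t_j$ and $g_z=\varphi(P_{j-1})-h_{j,z}$. Using (8) and $\|\nabla\chi_j\|=O(1/\gamma)$, we get
$$\|g_z-g\|_*=O(s),\qquad\|\nabla g_z-\nabla g\|_*=O(s\sqrt q+s/\gamma).$$
Since $\|\nabla g\|\le4$,
$$\|\nabla[\varphi(g_z)-\varphi(g)]\|\le\|\nabla g_z-\nabla g\|+C|g_z-g|/\gamma .$$
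Summing over $j$ gives
$$\|\nabla f_z-\nabla F\|_*=O\big(Ks(\sqrt q+1/\gamma)\big)=O\big(N^{13/2}\log(2N)\,\ell/\sqrt d\big).$$
Including sample $0$ multiplies the variance by at most $2/p$. Finally, $1/\lambda=O(\sqrt N)$ and $\log(2N)=O(\sqrt N)$. ∎

### C.4 Tracing

With probability at least $0.99$, no sample equals $0$. Condition on such a sample and on the server's coins, which are independent of the Gaussian vectors. Let $S\subset[U]$ be the set of sampled indices, so $|S|\le N$.

Call a label *internal* if $\bar\tau\subset S$. The *view* is the collection of all $y^j_\tau$ with $\tau$ full and internal. We claim that each of the following *hidden vectors* is independent of the view. In items 2–5, $j\le|S|$ and the superscript $j$ is omitted.

1. $v_j$, for $j>|S|$.
2. $\xi_{B,z}$, for full labels with $z\notin S$.
3. $\xi_{B,z}-\xi_{B\cap S,z}$, for full labels with $z\in S$.
4. $\frac1N\big(\sum_{z\in S}\xi_{\emptyset,z}-s\Gamma(j-1)v_j\big)$.
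5. $\frac1N\big(\sum_{i\in S\setminus(A\cup\{z\})}(\xi_{A\cup\{i\},z}-\xi_{A,z})-b\,\xi_{A,z}\big)$, for internal $(A,z)$ that are not full.

Items 1–3 involve only Gaussians absent from the view. By (4), item 4 is uncorrelated with every vector of the view.

For item 5, only vectors $y_{B,z}$ with the same $j$ and $z$ matter. Put $r=|B\setminus A|=j-1-|A\cap B|\ge1$. Exactly $r$ of the indices $i$ lie in $B$, and each contributes $\Gamma(r-1)-\Gamma(r)$ to the covariance, up to a common factor. The last term contributes $-b\Gamma(r)$. These cancel by (6). All vectors are jointly Gaussian, so the claim follows.

There are at most $4Ke^q$ hidden vectors, each centered with covariance at most $2I/d$. Call $w$ *typical* if its inner product with every hidden vector is less than $\eta$ in absolute value. Any $w\in\mathcal W$ computed from the view is typical except with probability $8Ke^{-3q}$.

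**Lemma C.2.** *Let $w$ be typical. If $t_j\ge\gamma/8$, then $j\le|S|$, and deleting the non-internal labels changes neither $P_j$ nor $\pi^j$. If $t_j\le-\gamma/8$, the same holds for $Q_j$.*

*Proof.* The second statement follows from the first by replacing $w$ with $-w$. Item 1 gives $j\le|S|$.

Put $\phi(\tau)=\langle w,\xi^j_\tau\rangle$, and let $\Phi$ be its maximum over all internal labels, full or not. By item 4,
$$\Phi\ge\frac{st_j}{eN}-\eta\ge\frac{8N\eta}b .$$
If $\tau$ is internal and not full, item 5 gives $N(\Phi-\phi(\tau))\ge b\phi(\tau)-N\eta$. Hence
$$(N+b)(\Phi-\phi(\tau))\ge b\Phi-N\eta\ge7N\eta,$$
and so $\phi(\tau)\le\Phi-3\eta$. The maximum $\Phi$ is therefore attained at a full internal label.

By items 2 and 3, every full non-internal label has $\phi\le\Phi-2\eta$. Its entry in $P_j$ is thus at least $2s\eta$ below the largest entry. ∎

### C.5 Simulation

For $z\in S$, define $\hat f_z$ by the formula for $f_z$ using only internal labels. When $j>|S|$, set $\hat P_j=\hat Q_j=\hat H_{j,z}=0$. These functions are determined by the view.

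**Lemma C.3.** *On $\mathcal E$, we have $\nabla f_z(w)=\nabla\hat f_z(w)$ for all $z\in S$ and all typical $w\in\mathcal W$.*

*Proof.* Typicality is an open condition, so it suffices to compare values at typical points with $\|w\|<1.1$. We compare the $j$-th summands.

First, $\varphi(P_{j-1})=\varphi(\hat P_{j-1})$. This is immediate for $j=1$ and follows from Lemma C.2 if $t_{j-1}\ge\gamma/8$. Otherwise both arguments are at most $\gamma/8+3s\le\gamma/4$, and both sides vanish.

Second, $\chi_j=\hat\chi_j$ and $(1-\chi_j)Q_j=(1-\hat\chi_j)\hat Q_j$. This follows from Lemma C.2 if $t_j\le-\gamma/8$. Otherwise $Q_j,\hat Q_j\le\gamma/4$, so $\chi_j=\hat\chi_j=1$.

Consequently $h_{j,z}=\hat h_{j,z}$ if $j=1$, or $t_{j-1}\ge\gamma/8$, or $\chi_j=0$.

In the remaining case, $\varphi(P_{j-1})=0$ and $Q_j,\hat Q_j<\gamma/2$. Every $\langle w,y^j_\tau\rangle$ then exceeds $-\gamma/2$, so $h_{j,z},\hat h_{j,z}\ge-\gamma/2$. Both summands are zero. ∎

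Run the protocol on the losses $\hat f_z$. Its at most $Tm$ queries and its output are computed from the view. They are therefore all typical, except with probability $8K(Tm+1)e^{-3q}\le0.01$. On this event and $\mathcal E$, Lemma C.3 and induction on the rounds show that the real execution is identical.

The output then satisfies $\langle\hat w,v_j\rangle<\eta\le t_0/4$ for the $N$ indices $j>N$. By (7) and the singular value bound in $\mathcal E$,
$$\|\hat w-w^*\|\ge\frac12\sqrt N\,\frac{t_0}4=\frac1{16\sqrt2}\ge\frac D{50}.$$
This holds together with $\mathcal E$ with probability at least $0.97$. Averaging gives a fixed instance in $\mathcal E$ with the required property. ∎

## D Proof of Theorem 3.2

By rescaling, take $\lambda=1/2$ and $\sigma^2=2$. Let $M=mk$, $h=\lfloor\epsilon m/\ell\rfloor$ and $R=\frac1{140}\sqrt{Qd/(mn)}$. The hypothesis gives $h\ge\epsilon m/(2\ell)$, $d\ge10^5M\ell^2$, and

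$$2\sqrt{\frac d{mn}}\le R\le\frac1{140}\min\left\{\frac{\sqrt\epsilon\,d}{m\ell\sqrt{nk}},\ \sqrt{\frac{\epsilon d}{n\ell}}\right\}.\tag{9}$$

Let $\mathcal W$ be the ball of radius $100R$ about the origin.

### D.1 The Instance

Let $\phi(x)=c_0Rx_1\psi(\|x\|^2/R^2)$, with a universal $c_0\le1/2$ small enough that $\|\nabla^2\phi\|\le1/4$. Put $\Theta=8R\sqrt\ell$. For *triggers* $u=(u^1,\dots,u^\ell)$, define

$$G_u(x)=\mathbf 1\{\max_j\|u^j\|\le2\sqrt d\}\Big(1-\prod_{j=1}^\ell\psi(\langle u^j,x\rangle/\Theta)\Big).$$

The instance is indexed by $\mu\in\mathbb R^d$ and $\theta\in\{\pm1\}$. A sample consists of $y\sim\mathcal N(\mu,I)$ and independent standard Gaussian triggers. With $x=w-\mu$, its loss is

$$f(w;y,u)=\tfrac12\|w\|^2-\langle y,w\rangle+\theta\,\phi(x)\Big(1-\frac nkG_u(x)\Big).$$

The function $\frac nk\phi G_u$ has gradient norm $O(nR\sqrt{\ell d})=O(d\sqrt{n\ell})$ and Hessian norm $O(nd\ell)$. This gives the bound on $L$.

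At a fixed $x$, both derivatives vanish unless $\|x\|\le R$ and some $\langle u^j,x\rangle>\Theta/2$. That has probability at most $\ell e^{-8\ell}$. By the choice of $\ell$, the gradient has second moment at most $1$ and the expected Hessian has norm at most $1/4$. Assumption 2 follows, and
$$F(w)=\text{const}+\tfrac12\|x\|^2+\theta\bar\phi(x),\qquad\|\nabla^2\bar\phi\|\le\tfrac12,\qquad\nabla\bar\phi(0)=c_0Re_1 .$$
Hence $F$ is $\frac12$-strongly convex and $\frac32$-smooth.

The point $x_\theta=w^*-\mu$ satisfies $\|x_\theta+\theta c_0Re_1\|\le\|x_\theta\|/2$. This implies $\|x_\theta\|\le R$ and, after squaring, $-\theta\langle x_\theta,e_1\rangle\ge c_0R/2$. The minimizers for the two signs are therefore at least $c_0R$ apart.

### D.2 The Attack

Draw $\theta$ uniformly and $\mu\sim\mathcal N(0,(48R)^2I/d)$. Choose disjoint sets $B_1,\dots,B_\ell$ of $h$ machines uniformly at random. These machines are Byzantine.

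Write the mean of $y$ over batch $a$ of machine $i$ as $\mu+g_i^0/\sqrt n+r_a$. Here $\mu+g^0_i/\sqrt n$ is the machine's overall mean. The $g^0_i$ are standard Gaussian and independent of the residuals $r_a$.

Let $u_a^j$ be the triggers of the first sample of batch $a\in[M]$, and put $V^j=M^{-1/2}\sum_au^j_a$. For $i\in B_j$ set
$$g_i=g_i^0-\frac1h\sum_{i'\in B_j}g^0_{i'}+\frac{V^j}{\sqrt h},$$
and for honest machines set $g_i=g_i^0$. A Byzantine machine answers the query $w$ with

$$w-(\mu+g_i/\sqrt n+r_a).\tag{10}$$

The attack replaces the mean of a Gaussian group by an independent copy. So, conditionally on the sets $B_j$, the $g_i$ are again i.i.d. standard Gaussian. The following are therefore mutually independent: $\mu$, $\theta$, $(g_i)$, $(B_j)$, $(r_a)$, the family $\tilde u^j_a=u^j_a-V^j/\sqrt M$, and the triggers of all other samples. Also $V^j=h^{-1/2}\sum_{i\in B_j}g_i$.

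### D.3 Simulation

Consider the *ideal execution* in which every machine answers by (10). Put $\bar g=\frac1m\sum_ig_i$ and $\bar y=\mu+\bar g/\sqrt n$. The execution is determined by the *view*, which consists of $\bar y$, $(g_i-\bar g)$, $(r_a)$ and the server's coins.

Let $\mathcal E$ be the event that
$$\|\mu\|\le96R,\qquad\frac d{2m}\le\|\bar g\|^2\le\frac{2d}m,\qquad\|[g_1\cdots g_m]\|\le3\sqrt d,\qquad\max_{a,j}\|u^j_a\|\le2\sqrt d .$$
It has probability at least $0.99$. On $\mathcal E$ we have $w^*\in\mathcal W$ and $\|\bar y-\mu\|\le R$.

Fix one ideal query $w$, and put $x=w-\mu$. If $\|x\|>R$, the true honest answers equal (10). We show that they also do when $\|x\|\le R$ and $\mathcal E$ holds, outside three unlikely events. Put $\tau=d/(4m\sqrt n)$.

**Step 1: the query correlates with the mean noise.** The vector $v=w-\bar y$ is determined by the view, and $\|v\|\le2R$. Given the view, $\bar g$ is Gaussian with covariance at most $I/m$ and mean $\varrho\bar y$, where $0\le\varrho\le d/(m\sqrt n(48R)^2)$. So, except with probability $e^{-\ell}$,
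$$\langle\bar g,x\rangle=\frac{\|\bar g\|^2}{\sqrt n}+\langle\bar g,v\rangle\ge2\tau-194\varrho R^2-2R\sqrt{2\ell/m}\ge\tau .$$
Each subtracted term is at most $\tau/2$, the second by (9).

**Step 2: it correlates with some Byzantine group.** The numbers $c_i=\langle g_i-\bar g,x\rangle$ are independent of $(B_j)$. They sum to zero and satisfy $\sum_ic_i^2\le9dR^2$. Say that group $j$ *fails* if $\sum_{i\in B_j}c_i<-h\tau/2$.

If all earlier groups fail, at least $m/2$ indices remain and their $c_i$ have nonnegative sum. The sum over $B_j$ then has nonnegative mean and variance at most $18hdR^2/m$. By Chebyshev's inequality and (9), group $j$ fails with conditional probability at most
$$\frac{72dR^2}{mh\tau^2}\le\frac{2304\,n\ell R^2}{\epsilon d}\le\frac1e .$$
Except with probability $e^{-\ell}$, some group $j$ does not fail. Step 1 then gives $\langle V^j,x\rangle\ge\sqrt h\,\tau/2$.

**Step 3: exactly one sample per batch is triggered.** The vectors $\tilde u^j_a$ and the triggers of the other samples are independent of $x$. Except with probability $2mn\ell e^{-8\ell}$, all their inner products with $x$ lie in $[-\Theta/2,\Theta/2]$.

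By (9), $\sqrt{h/M}\,\tau\ge3\Theta$. For the group $j$ from Step 2 and every batch $a$,
$$\langle u^j_a,x\rangle\ge\tfrac12\sqrt{h/M}\,\tau-\tfrac12\Theta\ge\Theta .$$
So $G_u(x)=1$ for the first sample of each batch, and $G_u(x)=0$ for the others. In both cases $\nabla G_u(x)=0$. The batch average of $1-\frac nkG_u$ vanishes at $x$ together with its gradient. Every honest answer therefore equals (10).

A union bound over the $Tm$ queries costs at most $Tm(2e^{-\ell}+2mn\ell e^{-8\ell})\le0.01$. With probability at least $0.98$, the event $\mathcal E$ holds and the real execution equals the ideal one.

The sign $\theta$ is independent of the pair consisting of $\mu$ and the ideal output. That output is thus at distance at least $c_0R/2$ from $w^*$ with probability at least $1/2$. Averaging fixes $\mu$, $\theta$ and $(B_j)$, with $\|\mu\|\le96R$, for which the real error is at least $c_0R/2$ with probability at least $0.48$. ∎

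## E Proof of Theorem 3.3

We condition on the adversary's coins. Put $\eta=1/\beta$ and $\Psi(w)=w-\eta\nabla F(w)$. The map $\Psi$ is $(1-1/\kappa)$-Lipschitz and fixes $w^*$. At a fixed point of $\mathcal W$, batch gradients are i.i.d. with covariance at most $s^2I$, where $s^2=\sigma^2k/n$.

Let $\bar w_0=w_0$ and $\bar w_{t+1}=\Pi_{\mathcal W}(\Psi(\bar w_t)+\xi_t)$. Contraction gives $\mathbb E\|\bar w_T-w^*\|^2\le\Delta^2/\lambda^2+\kappa d\nu^2$. If every aggregate is within $2\rho$ of the population gradient, it also gives $\|w_T-\bar w_T\|\le2\rho/\lambda$. In that case, outside an event of probability $0.05$,

$$\|w_T-w^*\|=O\big((\rho+\Delta)/\lambda+\nu\sqrt{\kappa d}\big).\tag{11}$$

The next lemma lets us control the aggregates without a net.

**Lemma E.1.** *Let $Z$ be the data. Suppose each $a_i$ is a function of $(Z,\xi_0,\dots,\xi_{i-1})$ and $\sum_i\|a_i\|^2\le\gamma\nu^2$. Then, for every measurable set $E$,*
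$$\Pr\big((Z,\xi+a)\in E\big)\le e^{\gamma/2}\Pr\big((Z,\xi)\in E\big)^{1/2}.$$

*Proof.* Let $\mathcal L=\exp\big(-\sum_i(\langle a_i,\xi_i\rangle+\|a_i\|^2/2)/\nu^2\big)$. Under the measure with density $\mathcal L$, the pair $(Z,\xi+a)$ has the original law of $(Z,\xi)$. Also $\mathbb E\mathcal L^{-1}\le e^\gamma$. Write $1=\mathcal L^{1/2}\mathcal L^{-1/2}$ and apply Cauchy–Schwarz. ∎

In parts (a) and (b), each group $G_t$ contains $N_0$ batches. We take $\Lambda$ from Lemma B.1, $\rho=\sqrt{\Lambda/N_0}$ and $\gamma=\alpha^2N_0/4$. Let $X_t(w)$ be the true gradients of group $G_t$ at $w$, and let $\tau$ be the first $t$ at which $X_t(w_t)$ is not good for $\nabla F(w_t)$.

Before time $\tau$, Lemma B.2 puts every aggregate within $2\rho$ of the population gradient. We will show that

$$\Pr(\tau=t)\le e^{\gamma/2}e^{-\alpha^2N_0/4}=e^{-\alpha^2N_0/8}.\tag{12}$$

The hypotheses then give $\Pr(\tau<T)\le0.05$, so (11) holds with probability at least $0.9$.

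**Part (a).** Use all $N_0=M$ batches in every round, and set $\nu^2=32\kappa\eta^2\rho^2/\gamma$. Let $e_i$ be the aggregation error in round $i$. Modify the process by setting $e_i=0$ for $i\ge\tau$, which does not change $\tau$. Now $\|e_i\|\le2\rho$ always.

Fix $t$. Let $v_0=w_0$ and $v_{i+1}=\Pi_{\mathcal W}(\Psi(v_i)+\xi_i+a_i)$. Take $a_i=0$ for $i<t-\lceil\kappa\rceil$, which keeps $\|w_i-v_i\|\le2\kappa\eta\rho$. For the remaining $i<t$, let $a_i$ be the projection of $\Psi(w_i)-\eta e_i-\Psi(v_i)$ onto the ball of radius $4\eta\rho$. In these rounds,
$$\|w_{i+1}-v_{i+1}\|\le(\|w_i-v_i\|-2\eta\rho)_+ .$$
Hence $v_t=w_t$, and $\sum_i\|a_i\|^2\le\gamma\nu^2$.

So $w_t$ equals $\bar w_t$ evaluated at the shifted noise $\xi+a$. The unshifted $\bar w_t$ is independent of the data. Lemmas B.1 and E.1 give (12).

The bound (11) becomes $O((\Delta+\rho\sqrt{d/M})/\lambda)$. Case 1 of Lemma B.1 has $\rho=O(\Delta)$. Case 2 has $\rho=O(s)$, and $s\sqrt{d/M}=\Delta$.

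**Part (b).** If $2\epsilon T>\alpha$, part (a) already implies the claim. Otherwise use $T$ disjoint groups of $N_0=\lfloor M/T\rfloor$ batches. At most a fraction $\epsilon'=2\epsilon T$ of any group is corrupted in a round. Set $\nu^2=T\eta^2\epsilon'\rho^2/\gamma$ and
$$a_i=-\eta\big(\mathsf A(X_i')-\mathsf A(X_i(w_i))\big)\mathbf 1\{i<\tau\}.$$
Lemma B.2 gives $\sum_i\|a_i\|^2\le\gamma\nu^2$.

Up to time $\tau$, the real process equals the uncorrupted algorithm run with noise $\xi+a$. When the uncorrupted algorithm is run with noise $\xi$, its $t$-th iterate is independent of group $G_t$. Lemmas B.1 and E.1 again give (12).

Finally, $\rho=O(\sqrt T\Delta)$ and $\kappa d\nu^2=O(T^3\epsilon d\rho^2/(M\lambda^2))$. Substituting into (11) proves the claim.

**Part (c).** Form $P=\lceil4\epsilon mT\rceil$ disjoint teams. Each consists of $T$ groups of $g=\lfloor m/(PT)\rfloor\ge1$ machines. In parallel, each team runs projected gradient descent with step $\eta$, using the average gradient of a fresh group in each round. Without corruption, its mean squared error is at most
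$$r^2:=(1+m/g)\Delta^2/\lambda^2=O\big(T^2(1+\epsilon m)\Delta^2/\lambda^2\big).$$
By Markov's inequality applied twice, with probability at least $0.9$ at most $P/10$ of the uncorrupted runs end farther than $10r$ from $w^*$. At most $\epsilon mT\le P/4$ teams ever receive a corrupted message. So more than half of the actual outputs are within $10r$ of $w^*$.

Return the output that is the center of the smallest ball containing more than half of the outputs. This ball has radius at most $20r$ and contains an accurate output. Its center is therefore within $30r$ of $w^*$. ∎
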